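# Adaptive Rescaling for Robust Low-Rank Tensor Completion without Incoherence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Efficient methods for recovering a low-tubal-rank tensor from missing and grossly corrupted entries are known to succeed under incoherence conditions. We replace incoherence by a quantity that depends only on ranks. The fragility θ of a tensor is the largest loss of average rank per deleted horizontal or lateral slice. Let $n=(n_1+n_2)n_3$. Suppose that the entries are reported independently, that each is wrong with probability at most ν, and that each is more likely right than wrong by a margin $\pi\ge C\theta(1+\sqrt{\nu n})\log^5 n$. We recover the tensor to any accuracy from $O(\log n)$ independent observations of this kind. One observation suffices if θ bounds the fragility of every Fourier slice, and so in particular for matrices. For fully observed tensors we also correct $c/\theta$ adversarial errors per horizontal and lateral slice. The algorithm is randomized and polynomial in $n$, in the number of digits requested and in a precision parameter of the tensor. The last two do not affect the amount of data. Without errors, the sampling rate is optimal for every tensor up to logarithmic factors. At constant error rate, the worst-case dependence on θ cannot be improved by a power of $n$ unless planted bicliques can be found efficiently.**

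## I. Introduction

Color images, videos and many other data sets are 3-way arrays with strong linear dependencies. Some of their entries are often missing, and some of the recorded ones are wrong. Low-rank recovery uses the dependencies to repair both defects.

For matrices, nuclear norm minimization fills in randomly missing entries [3], and its optimal sample complexity under incoherence has recently been determined [6], [7]. Adding an $\ell_1$ loss corrects gross errors [8]–[10]. The t-product [2] carries these results to tensors through the tensor nuclear norm (TNN), both for missing entries [4], [5] and for errors [11], [12]. All these guarantees assume *incoherence*: the singular vectors must be spread evenly over the coordinates.

Zhou *et al.* [1] proposed to fit a factorization instead,
$$\min_{X,Y}\ \|P_\Omega(X*Y-M)\|_F^2, \tag{1}$$
and to decrease the rank during the iterations. In their experiments this recovers tensors on which TNN fails, while their theorem concerns KKT points. Model (1) has a symmetry that TNN lacks. Multiplying the horizontal and lateral slices of $M$ by nonzero numbers maps exact solutions to exact solutions, although it can make $M$ almost maximally coherent. This suggests that recoverability should be governed by a quantity with the same symmetry.

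Known ways around incoherence change the sampling distribution [14], estimate leverage scores under a bound on the condition number [15], or recover only most rows and columns [16]. Gross errors add a further difficulty, since a large entry of a coherent tensor looks like an outlier.

In this paper we give a method that learns a rescaling of the slices while it corrects errors and decreases the rank. Our main contributions are as follows.

1. We prove recovery from independent erasures and gross errors in terms of the fragility, with no incoherence and no knowledge of the multi-rank (Theorem 1(a), (b)). For example, every $n_1\times n_1$ matrix of rank $r$ in general position is recovered from $n_1(r+\rho r^2)\,\mathrm{polylog}(n_1)$ random entries, each wrong independently with probability at most $\rho\le0.49$, provided this number is at most $n_1^2$.
2. For fully observed tensors, we correct $c/\theta$ adversarial errors per horizontal and lateral slice (Theorem 1(c)).
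3. We give lower bounds in three regimes: no errors, adversarial errors and, conditionally, a constant error rate (Proposition 4).

## II. Notations and Preliminaries

### A. Notations

We identify a tensor $X\in\mathbb R^{n_1\times n_2\times n_3}$ with its block circulant matrix, so that the t-product is matrix multiplication [2]. Its Fourier slices are $\bar X^{(k)}$, and their ranks form its multi-rank.

Traces, dimensions, ranks and nuclear norms are **divided by $n_3$**. Thus $\operatorname{rk}X=\frac1{n_3}\sum_k\operatorname{rank}\bar X^{(k)}$ is the average rank, $\|X\|_*$ is the TNN, and $\|X\|_F^2=\operatorname{tr}X^\top X$ is the sum of the squared entries $X_e$ of the tensor. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise, and $\|X\|$ is the operator norm. We put $n=(n_1+n_2)n_3$ and keep this $n$ when we pass to subtensors.

A *row* is a horizontal slice, a *column* is a lateral slice, and a *slice* is either. We write $X_x$ for the slice $x$ of $X$, and $X_{\setminus F}$ for $X$ with the slices in $F$ set to zero. In $aXb$, the diagonal factors $a,b$ multiply each row and each column by a number. We write $I_a=\{i:a_i\ne1\}$, and $1_I$ for the indicator of $I$. The notation $\lesssim$ hides absolute constants.

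### B. Basic Knowledge

Let $U\subset\mathbb R^{n_1n_3}$ be invariant under the cyclic shift. Its orthogonal projection $P$ is then a tensor, and its *leverages* are $\ell_i(U)=\|1_iP\|_F^2$. We use the seminorm
$$\|X\|_U=\|(I-P)X\|_*.$$
For a tensor $Y$ and a row $i$, let
$$w_i(Y)=\operatorname{tr}1_i(YY^\top)^{1/2},\qquad \ell_i(Y)=\operatorname{tr}1_iYY^\top(I+YY^\top)^{-1}.$$
For columns use $Y^\top$. A set as subscript denotes a sum. The SVD gives a *balanced factorization* $Y=A_1A_2^\top$ in which the rows of $A_1$ and $A_2$ have squared norms $w_x(Y)$. Finally, let $g(Y)=\frac12\operatorname{tr}\ln(I+Y^\top Y)$.

**Lemma 1.** *Multiplying slice $x$ of $Y$ by $t>0$ changes $\|Y\|_*$ by at most $(t^2-1)w_x(Y)/2$ and changes $g(Y)$ by at most $(t^2-1)\ell_x(Y)/2$, both as signed upper bounds.*

*Proof.* Use $\|A_1A_2^\top\|_*\le(\|A_1\|_F^2+\|A_2\|_F^2)/2$ and the concavity of $\ln\det$. ∎

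**Definition 1 (Fragility).** Let
$$\theta(M)=\max_F\frac{\operatorname{rk}M-\operatorname{rk}M_{\setminus F}}{|F|},\qquad \hat\theta(M)=\max_k\theta(\bar M^{(k)}),$$
where $F$ is a nonempty set of rows or a nonempty set of columns.

Both quantities are invariant under rescaling of slices. Moreover $\theta\le\hat\theta$, with equality if $n_3=1$, and $\theta(M)\ge1/n$ if $M\neq0$.

**Lemma 2.**

1. *$\theta(M)$ is at most the largest leverage of the column space and row space of $M$.*
2. *Suppose $M$ is in general position: any $r_k=\operatorname{rank}\bar M^{(k)}$ rows, and any $r_k$ columns, of $\bar M^{(k)}$ are independent. Then $\theta=\operatorname{rk}M/\min(n_1,n_2)$ and $\hat\theta=\max_kr_k/\min(n_1,n_2)$.*
3. *Give each matrix row belonging to slice $i$ the weight $u_i\ge0$. Then the block circulant matrix of $M$ has a row basis of total weight at most $n_3\theta(M)\sum_iu_i$. The same holds for columns, and for complex matrices.*

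*Proof.* The rank lost by deleting the rows $I$ is the dimension of the part of the column space supported on $I$. This is at most the leverage of $I$, which gives 1). In general position, $\bar M^{(k)}$ loses rank $(|I|-n_1+r_k)_+\le|I|r_k/n_1$, with equality for $|I|=n_1$. This gives 2).

For 3), choose a basis greedily by increasing weight. The number of its rows in the slices $I=\{u>t\}$ is $n_3(\operatorname{rk}M-\operatorname{rk}M_{\setminus I})\le n_3\theta|I|$. Integrate over $t>0$. ∎

## III. Adaptive Rescaling for Robust Tensor Completion

### A. Formulation

An *observation* of $M$ is an array $Z$ in which each entry is erased, *right* (equal to $M_e$), or *wrong*. It is a *$(\pi,\nu)$-observation* if its entries are independent and, for every $e$,
$$\Pr(Z_e\text{ right})-\Pr(Z_e\text{ wrong})\ge\pi,\qquad\Pr(Z_e\text{ wrong})\le\nu .$$
The laws of the entries are otherwise arbitrary and unknown, and they may depend on $M$. Sampling at rate $p$ with error rate at most $\rho<1/2$ gives $\pi=p(1-2\rho)$ and $\nu=p\rho$.

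We assume $M\ne0$ and normalize $\|M\|_\infty\le1$. A number $\chi\ge0$ is a *precision parameter* if every nonzero minor of the block circulant matrix has modulus at least $2^{-\chi}$. Every real tensor has one. If the entries are integer multiples of $1/Q$, then $\chi=n\log_2Q$ is valid.

### B. Optimization

The method is given an upper bound $\theta\le1$ on the fragility. It uses a small constant $\delta$ and large constants $\Gamma,K$, which the proofs fix in this order. Put
$$\theta_0=8\Gamma\theta,\qquad\alpha=\theta_0/\delta^4,\qquad\varphi=\alpha/\Gamma,\qquad\eta=2\Gamma\alpha/\delta^4 .$$
A row has *cost* $\alpha$ and a column has cost $\Gamma\alpha$. The total cost of a set $F$ of slices is $c(F)$. The weight $\lambda$ of the loss is given in Proposition 1.

The first routine fits a residual and discards slices that make the fit too large. Its regularizer is $f(G)=\|G\|_U+\|G\|_F^2$, where $U$ is a known approximation of the column space.

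> **Algorithm 1 (Filter).** *Input:* a residual $R$ with erasures, a subspace $U$, and the number $\tau$ of rounds of Algorithm 2.
>
> For $m=\varphi,2\varphi,4\varphi,\dots$, run up to $\lceil\log_2(n^6\tau)\rceil$ trials, each starting from $S=\emptyset$:
>
> 1. Among tensors $G$ vanishing on $S$, minimize $\lambda\sum_{e\text{ observed}}|R_e-G_e|+f(G)$ to within $\varphi$.
> 2. If $f(G)\le m$, add to $S$ all slices $x$ with $\|G_x\|_F^2>c(x)$, and **return** $(G_{\setminus S},S)$.
> 3. Otherwise add one slice $x\notin S$, drawn with probability proportional to $\big(w_x((I-P)G)+\|G_x\|_F^2\big)/c(x)$. If $c(S)>m$, the trial fails. If not, go to 1.

The second routine doubles its magnification in each round, always using the same data. Slices that lag behind are scaled down.

> **Algorithm 2 (Refine).** *Input:* $Z$, $U$, $\tau$. *Initialize:* $X=0$, and row and column weights $D=I$, $D'=I$.
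>
> For $t=0,\dots,\tau-1$:
>
> 1. Let $(G,S)$ be the output of Filter on $2^tD(Z-X)D'$. Set $X\leftarrow X+2^{-t}D^{-1}GD'^{-1}$.
> 2. Replace each weight $w$ by $\min(1,2w)$. Then divide the weights of the slices in $S$ by 64.
> 3. Let $Y=\delta^{-1}2^{t+1}\Pi DXD'$, where $\Pi$ projects onto $(DU)^\perp$. While some slice has $\ell_x(Y)>c(x)$, halve its weight and recompute $Y$.
> 4. Split the SVD as $Y=Y_1+Y_2$, with singular values $>1$ and $\le1$. Decrease the rank by setting $X\leftarrow X-\delta2^{-t-1}D^{-1}Y_2D'^{-1}$.
>
> *Output:* $X$.

The third routine extracts $U$ from an earlier estimate.

> **Algorithm 3 (Stage).** *Input:* an estimate $X$, a precision $\Lambda$, and an observation $Z'$ of a tensor with the same row indices.
>
> 1. Clip the entries of $X$ to $[-1,1]$. Over $u,v\ge0$, minimize
> $$g(\Lambda e^{-u}Xe^{-v})+2\theta\Big(\Gamma\sum_iu_i+\sum_jv_j\Big) \tag{2}$$
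> to within $\theta/10$.
> 2. Let $U$ be spanned by the left singular vectors of $\Lambda e^{-u}Xe^{-v}$ with singular value $>1$.
> 3. Return $e^{u}\cdot\mathrm{Refine}(e^{-u}Z',U,\lfloor\frac58\log_2\Lambda\rfloor)$.

The complete method starts from $X=0$ and runs $s=\lfloor\log_2n\rfloor+1$ stages. After each stage it exchanges the roles of rows and columns and replaces $\Lambda$ by $\Lambda^{1/8}$. For target accuracy $\varepsilon\in(0,1)$, it starts with
$$\ln\Lambda=8^s\big(Cn(\chi+n^2)+\ln(1/\varepsilon)\big).$$

**Complexity analysis.** We count real arithmetic operations, with $\exp$, $\ln$ and the SVD as primitives. Since $8^s\le8n^3$, the number of rounds is polynomial in $n$, $\chi$ and $\log(1/\varepsilon)$.

The program in Filter is convex. So is (2), by the Cauchy–Binet formula. Comparison with $G=0$ and with $u=v=0$ bounds their approximate minimizers polynomially, so the ellipsoid method [26] applies. It also follows that Filter returns at a polynomially bounded $m$.

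Steps 1 and 2 of Refine increase $g(Y)$ by a polynomial amount. Each halving lowers it by at least $3\alpha/8$, by Lemma 1. The total cost is therefore polynomial.

### C. Recovery Analysis

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $M\neq0$ be a real tensor with $\|M\|_\infty\le1$ and precision parameter $\chi$, and let $\theta\le1$. Consider the condition*
$$\pi\ \ge\ C\,\theta\,(1+\sqrt{\nu n})\log^5n. \tag{3}$$
*Assume one of the following.*

*(a) $\theta(M)\le\theta$, condition (3) holds, and we have $s=\lfloor\log_2n\rfloor+1$ independent $(\pi,\nu)$-observations.*

*(b) $\hat\theta(M)\le\theta$, condition (3) holds, and we have one $(\pi,\nu)$-observation.*

*(c) $\theta(M)\le\theta$, and we have one observation with no erasures and at most $c/\theta$ wrong entries per slice, with arbitrary positions and values.*

*Then a randomized algorithm, given $\theta,\chi,\varepsilon$ (and $\pi$ in cases (a) and (b)), returns $X$ with $\|X-M\|_\infty\le\varepsilon$ with probability at least $1-1/n$. It uses $\mathrm{poly}(n,\chi,\log(1/\varepsilon))$ operations.*

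If the entries are multiples of a known $1/Q$, rounding gives $M$ exactly. Without errors, one Bernoulli sample of rate $1-(1-\pi)^s$ can be split into $s$ independent, possibly overlapping samples of rate $\pi$. So (a) then applies to a single sample of rate $O(\theta\log^6n)$.

The proof uses the data only through the *margin*
$$\operatorname{mar}(V)=\sum_{e\text{ right}}|V_e|-\sum_{e\text{ wrong}}|V_e| .$$

**Definition 2.** A tensor $V$ is *flat with mass $\mu$* if $V=T+A_1A_2^\top$, where $PT=T$, the columns of $T$ and the rows of $A_1,A_2$ have squared norms at most $\eta$, and $\|T\|_F^2+\|A_1\|_F^2+\|A_2\|_F^2\le\mu$. An observation is *regular for $U$* if
$$\lambda\operatorname{mar}(V)\ge-\tfrac14\|V\|_U\qquad\text{for all }V, \tag{R1}$$
$$\lambda\operatorname{mar}(V)\ge K\|V\|_F^2-\mu-\eta\qquad\text{for all }V\text{ flat with mass }\mu. \tag{R2}$$

From now on, all leverages of $U$ are at most $\theta_0$. A flat $V$ then satisfies $\|V\|_\infty\le2\eta$ and $\|V\|_U\le\mu/2$.

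**Proposition 1 (Regularity).**

1. *Fix $U$, and let $\pi\ge C\theta(1+\sqrt{\nu n})\log^4n$. With probability at least $1-n^{-6}$, a $(\pi,\nu)$-observation is regular for $U$, with $\lambda=C'K\eta\log n/\pi$ for an absolute constant $C'$.*
2. *An observation as in Theorem 1(c) is regular for every $U$, with $\lambda=4K\eta$.*

**Proposition 2 (Refine).** *Let $\|M\|_\infty\le1$, and let $Z$ be an observation of $M$ that is regular for $U$. Suppose that $M=T+L+E$ outside a set $I_*$ of rows, where*
$$PT=T,\qquad\operatorname{rk}L+\alpha|I_*|\le k_*,\qquad\|2^\tau E\|_*+\|2^\tau E\|_F^2\le\delta^4\varphi .$$
*Assume $k_*\ge\varphi$ and $k_*\tau\ge n^2$. Then, with probability at least $1-n^{-6}$, there is a set $F$ of slices such that the output of Refine satisfies*
$$c(F)\le C_1k_*,\qquad\|(X-M)_{\setminus F}\|_\infty\le2^{-\tau/2}\sqrt{C_1k_*\tau}.$$
*The constant $C_1$ does not depend on $\Gamma$.*

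**Proposition 3 (Stage).** *Let $M$ have fragility at most $\theta$ and precision parameter $\chi$. Let the column space of $M'$ lie in that of $M$, and let $\|M\|_\infty,\|M'\|_\infty\le1$. Suppose that $|X_e-M_e|\le1/\Lambda$ outside rows $I_*$ and columns $J_*$, where*
$$\Gamma|I_*|+|J_*|\le d,\qquad1\le d\le n,\qquad\ln\Lambda\ge Cn(\chi+n^2).$$
*Then the subspace $U$ computed by Stage has leverages at most $\theta_0$. If the observation $Z'$ of $M'$ is regular for $U$, then with probability at least $1-n^{-6}$ the output is within $\Lambda^{-1/8}$ of $M'$ outside rows $I$ and columns $J$ with $|I|+\Gamma|J|\le d/2$.*

The algorithm is never told the exceptional sets. The proofs are in the supplementary material below.

### D. Rank Estimation

Every singular value of $M$ is at most $n$, and the product of the nonzero ones is at least $2^{-\chi}$. Hence each nonzero singular value is at least $\sigma=2^{-\chi}n^{-n}$. Run the method with $\varepsilon\le\sigma/(3n)$ and truncate the t-SVD of the output at $\sigma/2$. By Weyl's inequality, this gives the exact multi-rank. It also gives factors, as in (1), whose product is within $2n\varepsilon$ of $M$ in operator norm.

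### E. Differences from Prior Work

We first compare guarantees.

1. *Convex recovery* [3]–[12]. These results depend on the largest leverage, which by Lemma 2 is at least $\theta(M)$ and can be far larger. The bounds of [9], [10] on adversarial errors per row are of the order of its reciprocal, and Theorem 1(c) replaces it by $\theta$. Under the additional *joint* incoherence condition, the convex results for random errors allow larger ranks or longer tubes than (3). We do not subsume them in that regime.
2. *Recovery beyond incoherence.* Chen *et al.* [14] sample according to leverage scores. Wang *et al.* [15] introduced row weighting for coherent completion and tested it on robust PCA. Their guarantee for estimating leverages depends on the condition number. Kelner *et al.* [16] complete 99% of the rows and columns of any low-rank matrix, and the whole matrix under a quantitative regularity condition. Their noise is bounded in norm. We know of no earlier efficient guarantee with gross errors and growing rank in which the amount of data depends only on ranks of subtensors.
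3. *Factorization.* From [1] we take the plan of alternating a data-fitting step with a rank-decreasing step across all Fourier slices. Our algorithm is different, and we prove nothing about theirs.

Several ingredients are borrowed. Measuring error outside unknown rows and columns comes from [16]. Rescaling to equalize leverages goes back to Forster [17], and it was combined with $\ell_1$ regression under random corruptions in [18]. Filtering comes from robust estimation [19], the log-determinant potential from [20], and the golfing construction from [21].

## IV. Lower Bounds and an Example

**Proposition 4.**

1. *Let $M\ne0$ be sampled without errors at rate $p<\theta(M)$. With probability at least $1-(p/\theta(M))^{\min(n_1,n_2)}$, infinitely many tensors with the same multi-rank and no larger fragility agree with the sample.*
2. *Theorem 1(c) is false with $c=1$.*
3. *Suppose the conclusion of Theorem 1(b) held for $n_1\times n_1$ matrices with $\pi=\nu=1/3$ and all $\theta\le n_1^{-1/2+\gamma}$, for some $\gamma\in(0,1/2)$. Then a biclique of side $\lceil n_1^{1/2-\gamma}\rceil$, planted in a uniformly random bipartite graph with $n_1$ vertices per side, could be found with polynomially many operations.*

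*Proof.* 1) Suppose that a set $I$ of rows attains $\theta(M)$; columns are symmetric. The vectors of the column space supported on $I$ form a space of ordinary dimension $\theta(M)|I|n_3$. By Markov's inequality, a given column has that many samples in $I$ with probability at most $p/\theta(M)$. These events are independent across columns.

If some column has fewer samples, one such nonzero vector vanishes on all of them. Add a small multiple of it to that column. The column space does not grow, and no submatrix of a Fourier slice loses rank. So the multi-rank is unchanged and the fragility does not increase.

2) Let $M$ be the indicator matrix of a $k\times k$ block. Both $M$ and $-M$ have fragility $1/k$, and $k$ errors per slice turn either into zero.

3) This is the reduction of Chen [13]. Delete each edge with probability $1/3$. Every entry of the resulting adjacency matrix agrees with the indicator $M$ of the biclique with probability $2/3$, independently. The fragility of $M$ is the reciprocal of its side, and $\chi=0$. ∎

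*Example.* Let the first frontal slice of $M$ be $yy^\top$, where $y=(1,t,\dots,t)\in\mathbb R^{n_1}$ and $0<t<1$, and let the other frontal slices be zero. Then $\theta=\hat\theta=1/n_1$ for every $t$, whereas the largest leverage tends to 1 as $t\to0$. For small $t$, setting entry $(1,1,1)$ to zero lowers the TNN. So TNN minimization fails whenever this entry is missing. Theorem 1 recovers $M$ at sampling rate $O(\log^5n/n_1)$.

## V. Conclusion

For low-tubal-rank recovery from erasures and gross errors, incoherence can be replaced by the rank lost per deleted slice. The magnitudes of the entries then affect only the running time. That time is a polynomial of high degree, so we make no claim of practical speed, and we do not treat dense noise. It remains open whether $\hat\theta$ can be replaced by $\theta$ in Theorem 1(b).

## Supplementary Material

In Parts A–C, the constants hidden by $\lesssim$ do not depend on $\delta$, $\Gamma$ or $K$.

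### A. Two Lemmas on Subspaces

**Lemma 3.**

1. *For every set $I$ of rows, every subspace $\mathcal V$ has a subspace $\mathcal V'$ of codimension at most $2\ell_I(\mathcal V)$ on which $\|1_Iy\|^2\le\|y\|^2/2$.*
2. *Let $0\le a\le1$. If the column space of $V$ lies in $aU+\mathcal W$ with $\dim\mathcal W\le k$, then $\|V\|_U\le\sqrt{k+4\theta_0|I_a|}\,\|V\|_F$.*
3. *If $0<D\le1$, then $\ell_I(DU)\le\theta_0|I\cup I_D|$.*

*Proof.* 1) The compression of $1_I$ to $\mathcal V$ has trace $\ell_I(\mathcal V)$. Keep its eigenvectors with eigenvalue at most $1/2$.

2) Take $U'$ from 1) with $I=I_a$. On $U'$ we have $\|ay\|^2\ge\|y\|^2/2$ and $(I-P)ay=-(I-P)(1-a)y$. So the projection $Q$ onto $aU'$ satisfies
$$\|(I-P)Q\|_F^2\le2\|(1-a)P\|_F^2\le2\theta_0|I_a|.$$
The codimension of $aU'$ in $aU+\mathcal W$ is at most $k+2\theta_0|I_a|$. Hence the projection $Q'$ onto $aU+\mathcal W$ has $\|(I-P)Q'\|_F^2\le k+4\theta_0|I_a|$. Finally, $\|(I-P)Q'V\|_*\le\|(I-P)Q'\|_F\|V\|_F$.

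3) Scaling some rows down does not lower the leverages of the others, and it preserves their total. So the total leverage of $I\cup I_D$ does not increase. ∎

The next lemma explains why Step 3 of Refine controls the rank.

**Lemma 4.** *Let $0<D\le1$, and let the column space of $Y$ be orthogonal to $DU$. Let $F$ consist of rows $I$ and columns $J$. Suppose that $\|(Y+DT-L)_{\setminus F}\|_F\le h$, where $PT=T$. If $Y=Y_1+Y_2$ is the split at singular value 1, then*
$$\operatorname{rk}Y_1+\|Y_2\|_F^2\lesssim z:=\operatorname{rk}L+\ell_F(Y)+\theta_0|I\cup I_D|+h^2.$$

*Proof.* Let $P_1$ project onto the row space of $Y_1$. Since $\sigma^2/(1+\sigma^2)\ge\min(\sigma^2,1)/2$, each of
$$\ell_I(\operatorname{col}Y_1),\qquad\|P_11_J\|_F^2,\qquad\|Y_2-(Y_2)_{\setminus F}\|_F^2$$
is at most $2\ell_F(Y)$.

Let $\mathcal V=\operatorname{col}Y_1\oplus DU$. By Lemma 3, its subspace $\mathcal V'$ has codimension $\lesssim z$. Put $W=(Y_1+DT)1_{J^c}$, and let $Q$ project onto
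$$\{y:\ L1_{J^c}y=0,\ Wy\in\mathcal V'\}.$$
This space has codimension $\lesssim z$. By the hypothesis, $\Delta=(1_{I^c}W+Y_2)Q$ satisfies $\|\Delta\|_F^2\lesssim z$.

Project $\Delta$ onto $\mathcal V'$. This removes $Y_2$, and the compression of $1_{I^c}$ to $\mathcal V'$ is at least $1/2$. Therefore $\|WQ\|_F\le2\|\Delta\|_F$, and then $\|Y_2Q\|_F\le3\|\Delta\|_F$. Also
$$\|P_11_{J^c}Q\|_F\le\|Y_11_{J^c}Q\|_F\le\|WQ\|_F .$$
Thus $\|P_1Q\|_F^2+\|Y_2Q\|_F^2\lesssim z$. Since $P_1$ and $Y_2$ are contractions, omitting $Q$ adds at most twice its codimension. ∎

### B. One Call of Filter

Assume the hypotheses of Proposition 2, and consider the start of round $t$. We have $2^tDXD'=DT_X+\delta Y$, where $PT_X=T_X$ and $Y$ is the tensor $Y_1$ of the previous round ($Y=0$ if $t=0$). Define
$$H=2^t1_{I_*^c}D(M-X)D',\qquad\kappa=\operatorname{rk}Y+2k_*+4\theta_0|I_D| .$$
Apply Lemma 3(2) to $aHb$ without its noise term. For all $0\le a,b\le1$, this gives
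$$\|aHb\|_U\le\sqrt{\kappa+4\theta_0|I_a|}\,\big(\|aHb\|_F+\sqrt\varphi\big)+\varphi. \tag{4}$$

The error $H$ can be huge on slices that the algorithm has not identified. We account for these with a potential used only in the analysis:
$$\Psi=\min_{a,b}\Big\{\|aHb\|_F^2+\alpha\sum_i\log_2\frac1{a_i}+\Gamma\alpha\sum_j\log_2\frac1{b_j}\Big\},$$
where $a_i,b_j\in\{1,\frac12,\frac14,\dots\}$. Fix a minimizer, let $F_0$ be the set of slices with weight below 1, and put
$$N=\|aHb\|_F^2+c(F_0)+k_*,\qquad F=F_0\cup I_* .$$
Then $c(F)\le N$, $\|H_{\setminus F}\|_F^2\le N$ and $\varphi\le N$.

Let $G$ be computed in Step 1 of Filter. Let $V=a(H-G)b$, where now $0\le a,b\le1$ are any weights vanishing on $S\cup I_*$. Replacing $G$ by $G+V$ lowers the absolute residual by $|V_e|$ at each right entry. It raises it by at most $|V_e|$ at each wrong entry. Near-optimality of $G$ therefore gives
$$\lambda\operatorname{mar}(V)\le f(G+V)-f(G)+\varphi. \tag{5}$$

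**Lemma 5.** *With probability at least $1-1/(n^6\tau)$, Filter returns at a level $m\lesssim N+\sqrt{\kappa N}$. Its output always satisfies $c(S)\le3m$, $\|G\|_F^2\le m$, and $\|G_x\|_F^2\le c(x)$ for all slices $x$.*

*Proof.* The second sentence is immediate from Step 2. For the first, it suffices to show that a trial succeeds with probability at least $1/2$ when $m\ge C_0(N+\sqrt{\kappa N})$, for a large absolute constant $C_0$.

Consider a step with $c(S)\le m<f:=f(G)$. Take $V=(H-G)_{\setminus(S\cup F)}$. By (5), (R1) and $\|V\|_U\le f+f(G+V)$,
$$f(G+V)\ge\tfrac35f-\varphi .$$
The tensor $G+V$ is the sum of $H_{\setminus(S\cup F)}$ and $G^F:=G-G_{\setminus F}$. These have disjoint supports, so $f(G+V)\le f(H_{\setminus(S\cup F)})+f(G^F)$. By (4),
$$f(H_{\setminus(S\cup F)})\lesssim N+\sqrt{(\kappa+m)N}.$$

Give slice $x$ the *score* $w_x((I-P)G)+\|G_x\|_F^2$. The scores of all slices add up to $2f$. Let $F\setminus S$ consist of rows $I$ and columns $J$, with total score $\omega$. Then $G^F=G1_J+1_IG1_{J^c}$. The balanced factorization of $(I-P)G$ gives
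$$\|G1_J\|_U\le\sqrt{\omega f},\qquad\|1_IG\|_*\le\sqrt{\omega f}+\|1_IP\|_F\|G\|_F\le\sqrt{\omega f}+\sqrt{Nf}.$$
Hence $f(G^F)\le\omega+2\sqrt{\omega f}+\sqrt{Nf}$. For large $C_0$, these bounds imply $\omega+2\sqrt{\omega f}\ge f/2$, and so $\omega\ge f/20$.

Slices are drawn in proportion to score divided by cost. So at every draw, the expected added cost is at most 40 times the expected cost added from $F$. Summing over the draws, the expected cost of all slices drawn in the trial is at most $40c(F)\le40N$. Markov's inequality finishes the proof. ∎

**Lemma 6.** *Let $K$ be a sufficiently large multiple of $\Gamma^2/\delta^8$. If Filter returns $(G,S)$ at level $m$, there is a set $B$ of slices with*
$$c(B)+\|(H-G)_{\setminus(S\cup B\cup I_*)}\|_F^2\lesssim\delta^4(\kappa+m).$$

*Proof.* It suffices to treat $G$ and $S$ before the enlargement in Step 2. Put $\kappa'=\kappa+m$ and $H'=(H-G)_{\setminus(S\cup I_*)}$. Over $0<a,b\le1$ and $T=PT$, minimize
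$$\|a(H'-T)b\|_*+\|Tb\|_F^2+\frac\eta2\Big(\sum_i\ln\frac1{a_i}+\sum_j\ln\frac1{b_j}\Big).$$
The sublevel sets are compact, so a minimizer exists. At a minimizer, write
$$W=a(H'-T)b,\qquad T'=Tb,\qquad z=\|W\|_*+\|T'\|_F^2,\qquad V=aH'b,\qquad h=\|V\|_F .$$

*Step 1: $V$ is flat.* Vary one weight and use Lemma 1. This gives $w_i(W)\le\eta/2$ for rows and $w_j(W)+2\|T'_j\|_F^2\le\eta/2$ for columns, with equality where the weight is below 1. Let $B$ be the set of slices with weight below 1. It has at most $2z/\eta$ rows and $4z/\eta$ columns. Hence
$$c(B)\le3\delta^4z,\qquad\theta_0|I_a|\le z .$$
If $W=A_1A_2^\top$ is the balanced factorization, then
$$V=T'+\big[A_1,\ -(1-a)P\big]\big[A_2,\ T'^\top\big]^\top .$$
So $V$ is flat with mass $3z$.

*Step 2: $z\lesssim\kappa'+h^2$.* Write $V=a'Hb'-a'Gb'$, where $a',b'$ are $a,b$ set to zero on $S\cup I_*$. Then $\theta_0|I_{a'}|\le z+\kappa'$ and $\|a'Hb'\|_F\le h+\sqrt m$. Moreover,
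$$\|a'Gb'\|_U\le\|G\|_U+\|(1-a')PG\|_*\le m+\sqrt{\theta_0|I_{a'}|\,m}.$$
Together with (4), this gives $\|V\|_U\lesssim\sqrt{\kappa'+z}\,(h+\sqrt{\kappa'})$.

Now compare the minimizer with the choice $T=PVb^{-1}$, for which $a(H'-T)b=(I-P)V+(1-a)PV$. We obtain $z\le\|V\|_U+\sqrt z\,h+h^2$. Therefore both $z$ and $\|V\|_U$ are $\lesssim\kappa'+h^2$.

*Step 3: $h$ is small.* By (R2) and (5),
$$Kh^2\le3z+\eta+\|V\|_U+m+2h^2+\varphi\lesssim\kappa'+h^2+\eta .$$
Since $\eta=2\Gamma^2\varphi/\delta^4\le2\Gamma^2\kappa'/\delta^4$, the choice of $K$ gives $h^2\le\delta^4\kappa'$. Then $z\lesssim\kappa'$ and $c(B)\lesssim\delta^4\kappa'$. Finally, $\|H'_{\setminus B}\|_F\le h$. ∎

### C. Proof of Proposition 2

With probability at least $1-n^{-6}$, the bound of Lemma 5 holds in every round. Index the quantities of Part B by $t$, and let $I_t$ be the set $I_D$ at the start of round $t$. Put
$$\mathcal N=\sum_{t<\tau}N_t,\qquad\mathcal K=\sum_{t<\tau}\kappa_t .$$
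Let $\rho_t=\operatorname{rk}Y_1+\|Y_2\|_F^2$ for the split in Step 4 of round $t$. We derive three inequalities.

*1) The weights.* Let $\Phi_t$ be the sum over slices of the cost times $\log_2(1/\text{weight})$, for the weights $D,D'$ at the start of round $t$.

After Steps 1 and 2, the singular values of the new $Y$ are at most 8 times those of $Y+G/\delta$. By Mirsky's inequality, $g(Y)$ has then increased by
$$\lesssim\operatorname{rk}Y+\|G\|_F^2/\delta^2\lesssim(N_t+\kappa_t)/\delta^2 .$$
Halving slice $x$ in Step 3 lowers $g(Y)$ by at least $3c(x)/8$. This follows from Lemma 1, because the new projection $\Pi$ cannot increase singular values. Step 4 does not increase $g(Y)$. Since $g$ starts at zero and is nonnegative, the total cost of all halvings is $\lesssim(\mathcal N+\mathcal K)/\delta^2$.

The doubling in Step 2 lowers $\Phi$ by at least $\alpha|I_t|$, and the division by 64 raises it by $6c(S)$. Also $\alpha|I_\tau|\le\Phi_\tau$. Hence
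$$\Phi_\tau+\alpha\sum_{t\le\tau}|I_t|\lesssim\frac{\mathcal N+\mathcal K}{\delta^2},\qquad\text{and so}\qquad\theta_0\sum_{t\le\tau}|I_t|\lesssim\delta^2(\mathcal N+\mathcal K). \tag{6}$$

*2) The rank.* Apply Lemma 4 after Step 3, with the set $S\cup B\cup I_*$. Every slice then has $\ell_x(Y)\le c(x)$, and the low-rank term has rank at most $k_*$. By Lemma 6 and the bound on $E$, we may take $h^2\lesssim\delta^2(N_t+\kappa_t)$. Therefore
$$\rho_t\lesssim N_t+\sqrt{\kappa_tN_t}+\delta^2\kappa_t+\theta_0|I_{t+1}| .$$
We also have $\kappa_{t+1}\le\rho_t+2k_*+4\theta_0|I_{t+1}|$, $\kappa_0=2k_*$ and $k_*\le N_t$. Summing over $t$ and using (6),
$$\mathcal K+\sum_t\rho_t\lesssim\mathcal N+\sqrt{\mathcal K\mathcal N}+\delta^2\mathcal K .$$
For small $\delta$, this yields
$$\mathcal K+\sum_t\rho_t\lesssim\mathcal N. \tag{7}$$

*3) The error.* Outside $I_*$, the tensor $H_{t+1}$ is obtained by multiplying each entry of $H_t-G$ by a factor of at most 8 and adding $\delta Y_2$. On $S$ the factor is at most $1/8$.

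Let $a,b$ attain $\Psi_t$. Double each of these weights that is below 1, and then divide the weights on $B$ by 64. The logarithmic part of $\Psi$ changes by $-c(F_0)+6c(B)$.

On $S\cup B$, the combined factor applied to $H_t-G$ is at most $a_ib_j/2$. There $G$ has squared norm at most $c(B)$, by Lemma 5. Elsewhere the combined factor is at most 32, and Lemma 6 applies. So the new weighted Frobenius norm is at most
$$\tfrac12\|aH_tb\|_F+O\big(\delta^2\sqrt{N_t+\kappa_t}\big)+\delta\sqrt{\rho_t}.$$
Squaring gives
$$\Psi_{t+1}\le\Psi_t-\tfrac12(N_t-k_*)+O\big(\delta^4(N_t+\kappa_t)+\delta^2\rho_t\big). \tag{8}$$

*Conclusion.* Sum (8), and use (7) and $\Psi_0\le n^2\le k_*\tau$. We get
$$\Psi_\tau+\mathcal N/2\le2k_*\tau+O(\delta^2\mathcal N).$$
Fix $\delta$ small enough. Then $\Psi_\tau+\mathcal N\lesssim k_*\tau$, and (6) gives $\Phi_\tau\lesssim k_*\tau/\delta^2$.

Let $a,b$ attain $\Psi_\tau$. Let $F$ consist of $I_*$ and the slices whose combined weight, $a_iD_i$ or $b_jD'_j$, is below $2^{-\tau/4}$. Then
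$$c(F)\le k_*+4(\Psi_\tau+\Phi_\tau)/\tau .$$
Outside $F$ we have $2^{\tau/2}|M_e-X_e|\le\sqrt{\Psi_\tau}$. This proves the proposition, with $C_1$ depending only on $\delta$. ∎

### D. Proof of Proposition 3

Fix $\Gamma=4C_1+64$. Let $r=\operatorname{rk}M$ and $Y=\Lambda e^{-u}Xe^{-v}$. Clipping does not increase the error of $X$.

*Leverages.* Increase $u_i$ by $\ln2$. By Lemma 1 and near-optimality, $\frac38\ell_i(Y)\le2\Gamma\theta\ln2+\theta/10$. Hence $\ell_i(U)\le2\ell_i(Y)\le\theta_0$.

*Few slices are scaled far down.* Let $u^*,v^*$ equal $\ln\Lambda$ on $I_*,J_*$ and zero elsewhere. Whenever $\tilde u\ge u^*$ and $\tilde v\ge v^*$, the entries of $\Lambda e^{-\tilde u}(X-M)e^{-\tilde v}$ have modulus at most 2. Since $g$ is Lipschitz in the nuclear norm, replacing $X$ by $M$ then changes $g$ by $O(n^2)$. So the value of (2) at $(u^*,v^*)$ is at most
$$(r+2\theta d)\ln\Lambda+O(n^2).$$

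For a lower bound, take $\tilde u=u+u^*$ and $\tilde v=v+v^*$. Scaling down does not increase $g$. A row basis and a column basis meet in a nonzero minor, and $\det(I+A^\top A)$ is the sum of the squares of all minors of a matrix $A$. So Lemma 2(3) gives
$$g(Y)\ge r\ln\Lambda-\theta\Big(\sum u_i+\sum v_j+d\ln\Lambda\Big)-\chi-O(n^2).$$
Comparing the two bounds and using $\theta\ge1/n$, we obtain $\Gamma\sum u_i+\sum v_j\le4d\ln\Lambda$. Let $I_1,J_1$ be the sets on which $u,v$ exceed $\frac18\ln\Lambda$. Then $\Gamma|I_1|+|J_1|\le32d$.

*The decomposition.* Let $M_0$ be $M$ with the columns in $J_*\cup J_1$ set to zero. Then
$$M'=M_0M_0^\dagger M'+L,\qquad\operatorname{rk}L\le33\theta d .$$
As in Section III-D, $\|M_0^\dagger M'\|\le2^\chi n^{n+1}$.

Since $\|(I-P)Y\|\le1$, outside the rows $I_*$ the tensor $e^{-u}M_0$ equals a tensor with column space in $U$, up to operator norm $O(n\Lambda^{-7/8})$. Therefore, outside $I_*$,
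$$e^{-u}M'=T+e^{-u}L+E,\qquad PT=T,\qquad\|E\|\le\Lambda^{-3/4}.$$

Since $2^\tau\le\Lambda^{5/8}$ and $33\theta\le\varphi$, Proposition 2 applies with $k_*=2\varphi d$. The output of Refine is within $\Lambda^{-1/4}$ of $e^{-u}M'$ outside slices of total cost at most $2C_1\varphi d$. Multiply by $e^u$ and exclude $I_1$ as well. The error is then at most $\Lambda^{-1/8}$, and
$$|I|+\Gamma|J|\le(2C_1+32)d/\Gamma=d/2.\qquad∎$$

### E. Proof of Proposition 1

*Part 2.* Let $\mathcal E$ be the set of wrong entries, with at most $\Delta=c/\theta$ in each slice. The entries of $P$ have modulus at most $\theta_0$, so $\sum_{\mathcal E}|(PV)_e|\le\Delta\theta_0\|V\|_1$. A sign pattern supported on $\mathcal E$ has operator norm at most $\Delta$, so $\sum_{\mathcal E}|((I-P)V)_e|\le\Delta\|V\|_U$. For small $c$, it follows that
$$\operatorname{mar}(V)\ge\tfrac12\|V\|_1-2\Delta\|V\|_U,\qquad2\lambda\Delta\le\tfrac14 .$$
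This gives (R1). For flat $V$ we have $\|V\|_1\ge\|V\|_F^2/(2\eta)$, which gives (R2).

*Part 1.* Here "with high probability" (w.h.p.) means with failure probability at most $n^{-A}$, where the constant $A$ is as large as needed. We use three published results.

**(T1)** [23]. Consider independent centered matrices $X_l$ whose two dimensions add up to at most $n$. Suppose $\|X_l\|\le b$, and that $\|\sum\mathbb EX_lX_l^*\|$ and $\|\sum\mathbb EX_l^*X_l\|$ are at most $v$. Then w.h.p. $\|\sum X_l\|\lesssim\sqrt{v\log n}+b\log n$. For fixed matrices with random signs, $\mathbb E\|\sum X_l\|\le\sqrt{2v\ln n}$.

In particular, let a projection $P$ have diagonal at most $\eta$, and sample a coordinate set $\Omega$ at rate $q\ge C\eta\log n$. Then w.h.p. $\|P(1_\Omega/q-I)P\|\le1/2$.

**(T2)** [24, Theorem 4.12]. Let $\psi_e$ be 1-Lipschitz with $\psi_e(0)=0$, let $\epsilon_e$ be random signs, and let $\Theta\ge0$ be convex and nondecreasing. For suprema over any bounded set of vectors $x$,
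$$\mathbb E\,\Theta\Big(\tfrac12\sup_x\Big|\sum\epsilon_e\psi_e(x_e)\Big|\Big)\le\mathbb E\,\Theta\Big(\sup_x\Big|\sum\epsilon_ex_e\Big|\Big).$$

**(T3)** [22, Theorem 1, for the squared loss]. Consider a class of functions with $V^2\le b$. Suppose that $\mathbb E\sup_V|\sum_{l\le m}\epsilon_lV(e_l)|\le\sqrt{mR}$ for all points $e_1,\dots,e_m$. Then for $m$ i.i.d. points, with probability at least $1-\beta$, every $V$ in the class satisfies
$$m\,\mathbb EV^2\lesssim\sum_lV(e_l)^2+R\log^3m+b\log(1/\beta).$$

*Step 1: coupling.* After halving $\pi$, we may assume $\pi\le1/2$. Let $\Omega$ be a Bernoulli($\pi$) set. Let $\Xi$ be independent of $\Omega$, with independent entries that equal $1$ and $-1$ with probability $\Pr(Z_e\text{ wrong})/(1-\pi)$ each, and are zero otherwise.

We can realize the observation so that $e$ is wrong exactly when $e\notin\Omega$ and $\Xi_e=-1$, and is right whenever $e\in\Omega$ or $\Xi_e=1$. Then
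$$\operatorname{mar}(V)\ge\sum_{e\in\Omega}|V_e|+\sum_{e\notin\Omega}\Xi_e|V_e| .$$
Put $[V]=\sum_\Omega|V_e|+\|V\|_U/(2\lambda)$.

*Step 2: w.h.p. $|\langle\Xi,V\rangle|\le[V]/8$ for all $V$.* We may assume that $\Omega$ contains $l_0=\lceil C''\log n\rceil$ independent Bernoulli sets $\Omega_l$ of rate $q=\pi/l_0$. Let $R_l=P_{\Omega_l}/q-\mathrm{id}$, acting entrywise, and define
$$\Delta_0=P\Xi,\qquad\Delta_l=-PR_l\Delta_{l-1},\qquad W=\sum_{l=1}^{l_0}P_{\Omega_l}\Delta_{l-1}/q .$$
Then $W$ is supported on $\Omega$, and
$$\Xi=W+(I-P)\Big(\Xi-\sum_lR_l\Delta_{l-1}\Big)+\Delta_{l_0}. \tag{9}$$

Let $|\Delta|$ be the largest Frobenius norm of a slice of $\Delta$. If $P\Delta=\Delta$, then $\|\Delta\|_\infty\le\sqrt\eta\,|\Delta|$. For any $X$, the rows of $PX$ have norm at most $\sqrt\eta\,\|X\|$.

Put $\zeta=(1+\sqrt{\nu n})\log n$. Applying (T1) to $\Xi$ and to each column of $P\Xi$ gives, w.h.p., $\|\Xi\|\lesssim\zeta$ and $|\Delta_0|\lesssim\sqrt\eta\,\zeta$. Since $\Omega_l$ is independent of $\Delta_{l-1}$, (T1) also gives
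$$\|R_l\Delta_{l-1}\|\lesssim|\Delta_{l-1}|\sqrt{\log n/q}.$$
This bounds the rows of $\Delta_l$ by $|\Delta_{l-1}|/2$. The last part of (T1), applied to each column, gives the same bound for the columns. So $|\Delta_l|\le2^{-l}|\Delta_0|$. By the assumption on $\pi$, with $C$ large,
$$\|W\|_\infty=O(\eta\zeta/q)\le\tfrac1{16},\qquad\Big\|\Xi-\sum_lR_l\Delta_{l-1}\Big\|=O(\zeta)\le\tfrac1{32\lambda}.$$

On the same event, $\|P_\Omega PV\|_F^2\ge q\|PV\|_F^2/2$. We also have $\|(I-P)V\|_F\le\sqrt{n_3}\,\|V\|_U$, $\lambda\le1$ and $q\ge1/n$. Hence
$$\|V\|_F\lesssim n\,[V]\qquad\text{for all }V. \tag{10}$$
For large $C''$, the last term of (9) therefore contributes at most $[V]/16$. The first two terms together contribute at most $[V]/16$.

*Step 3: proof of (R1).* Condition on a set $\Omega$ satisfying (10) and on the moduli $|\Xi_e|$. Apply (T2) to the vectors $(|\Xi_e|V_e)_e$ with $[V]\le1$, using $\psi_e(x)=|x|1_{e\notin\Omega}$ and $\Theta(x)=(x-\frac18)_+$.

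The supremum on the right is polynomially bounded by (10), and w.h.p. it is at most $1/8$. Averaging and using Markov's inequality, w.h.p. $|\sum_{e\notin\Omega}\Xi_e|V_e||\le[V]/2$ for all $V$. Thus
$$\lambda\operatorname{mar}(V)\ge\frac\lambda2\sum_\Omega|V_e|-\frac14\|V\|_U, \tag{11}$$
which contains (R1).

*Step 4: proof of (R2).* Fix $\mu\ge\eta$ and entries $e_1,\dots,e_m$. Let $\Sigma$ be the sum of the corresponding unit tensors with random signs. As in [25], we use smoothed degrees. Let $\omega$ and $\omega'$ be diagonal, equal on each row and each column to $\eta m/\mu$ plus the number of the $e_l$ in that slice.

For $V$ flat with mass $\mu$, both $\|\omega^{1/2}A_1\|_F^2$ and $\|\omega'^{1/2}A_2\|_F^2$ are at most $2\eta m$. By (T1),
$$\mathbb E\|\omega^{-1/2}\Sigma\,\omega'^{-1/2}\|\le\sqrt{2\mu\ln n/(\eta m)} .$$
Also $\mathbb E\|P\Sigma\|_F\le\sqrt{\eta m}$. So (T3) applies to this class, with $R\lesssim\eta\mu\log n$ and $b=4\eta^2$.

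If $\pi n_1n_2n_3=O(\log n)$, then every flat $V$ has $K\|V\|_F^2\le4K\eta^2n_1n_2n_3\le\eta$, and (R2) follows from (R1).

Otherwise, draw a Poisson($\pi n_1n_2n_3$) number of uniform entries. They can be coupled to lie in $\Omega$. W.h.p. their number is within a factor 2 of its mean, and no entry occurs more than $O(\log n)$ times. A flat tensor always has mass at most $2\eta n$, so we may take a union bound over dyadic values of $\mu$. We obtain, for all $\mu\ge0$ and all $V$ flat with mass $\mu$,
$$\pi\|V\|_F^2\lesssim\eta\log n\sum_\Omega|V_e|+\eta(\mu+\eta)\log^4n .$$
Choose $C'$ large, and then $C$ large. This gives
$$\frac\lambda2\sum_\Omega|V_e|\ge K\|V\|_F^2-\frac{\mu+\eta}2 .$$
Together with (11) and $\|V\|_U\le\mu/2$, this proves (R2). ∎

### F. Proof of Theorem 1

*Cases (a) and (c).* Apply Proposition 3 with $M'=M$. The starting estimate $X=0$ satisfies its hypothesis with $d=n$, taking $J_*$ to be all columns. After transposition, the conclusion of each stage is the hypothesis of the next, with $d$ halved. After $s$ stages we have $d<1$, so there are no exceptional slices, and the error is at most $\varepsilon$.

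In case (a), each stage uses a new observation. This is independent of the subspace $U$ of that stage, so Proposition 1(1) applies. In case (c), all stages use the same observation and Proposition 1(2) applies.

*Case (b).* We obtain independence by working on disjoint blocks. Assign each row and each column, independently and uniformly, to one of $s$ classes. This cuts $M$ into $s^2$ blocks. We claim that w.h.p. every block has the multi-rank of $M$ and fragility at most $4s\theta$.

Let $A$ be a basis matrix for the column space of a nonzero $\bar M^{(k)}$. By Lemma 2(3) and the Cauchy–Binet formula, the function
$$\tfrac12\ln\det(A^*e^{-2u}A)+2\theta\sum_iu_i$$
is coercive on $u\ge0$. Its partial derivatives are $2\theta$ minus the leverages of the column space of $e^{-u}A$. So at a minimizer, these leverages are at most $2\theta$.

Condition (3) and $\pi\le1$ ensure that the last part of (T1) applies with $q=1/s$. W.h.p. the restriction of this subspace to each class has the same dimension and leverages at most $4s\theta$. The same argument applies to row spaces. Since fragility is invariant under rescaling, Lemma 2(1) proves the claim.

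It follows that blocks in the same row class have the same column space, and blocks in the same column class have the same row space. For each target block, choose a staircase of $s+1$ distinct blocks that ends at it, in which consecutive blocks alternately share their row class and their column class.

Start with the zero estimate of the first block. Apply Proposition 3 along the staircase, with $4s\theta$ in place of $\theta$. Given the partition, each stage uses data independent of the earlier stages on that staircase. Condition (3) implies the hypothesis of Proposition 1(1), so the target block is recovered to accuracy $\varepsilon$.

In every case there are at most $s^3\le n^3$ calls of Stage. The total failure probability is at most $3n^{-3}\le1/n$. ∎

## References

[1] P. Zhou, C. Lu, Z. Lin, and C. Zhang, "Tensor factorization for low-rank tensor completion," *IEEE Trans. Image Processing*, 2018.

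[2] M. Kilmer and C. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, 2011.

[3] E. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, 2009.

[4] Z. Zhang and S. Aeron, "Exact tensor completion using t-SVD," arXiv:1502.04689.

[5] G.-J. Song, M. Ng, and X. Zhang, "Tensor completion by multi-rank via unitary transformation," arXiv:2012.08784.

[6] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[7] H. Yan *et al.*, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.

[8] E. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[9] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," *IEEE Trans. Information Theory*, 2013.

[10] D. Hsu, S. Kakade, and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Trans. Information Theory*, 2011.

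[11] C. Lu *et al.*, "Tensor robust principal component analysis: Exact recovery of corrupted low-rank tensors via convex optimization," *CVPR*, 2016.

[12] J. Jiang and M. Ng, "Exact tensor completion from sparsely corrupted observations via convex optimization," arXiv:1708.00601.

[13] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Trans. Information Theory*, 2015.

[14] Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward, "Completing any low-rank matrix, provably," arXiv:1306.2979.

[15] S. Wang, T. Zhang, and Z. Zhang, "Adjusting leverage scores by row weighting: A practical approach to coherent matrix completion," arXiv:1412.7938.

[16] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Matrix completion in almost-verification time," arXiv:2308.03661.

[17] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, 2002.

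[18] I. Diakonikolas, J. Park, and C. Tzamos, "ReLU regression with Massart noise," *NeurIPS*, 2021.

[19] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," *FOCS*, 2016.

[20] M. Fazel, H. Hindi, and S. Boyd, "Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices," *American Control Conference*, 2003.

[21] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Information Theory*, 2011.

[22] N. Srebro, K. Sridharan, and A. Tewari, "Optimistic rates for learning with a smooth loss," arXiv:1009.3896.

[23] J. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Machine Learning*, 2015.

[24] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[25] R. Foygel, R. Salakhutdinov, O. Shamir, and N. Srebro, "Learning with the weighted trace-norm under arbitrary sampling distributions," *NIPS*, 2011.

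[26] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
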